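# Accelerated Doubly Sub-sampled Newton for General Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-sampled Newton methods with momentum were designed for ill-conditioned problems whose sample size $n$ is close to the dimension $d$. Their advantage in running time is well understood for quadratic objectives. We prove a global result for ridge-regularized linear models with arbitrary smooth convex losses. For every fixed $p\in(1/2,2]$, such a model can be fitted to high accuracy in time
$$\tilde O\Big(\mathrm{nnz}(A)+n\,d_\lambda+d_\lambda^{\,2-1/p}\,\|A\|_p/\sqrt\lambda\Big).$$
Here $A$ is the data matrix, $\|A\|_p$ is its Schatten quasi-norm, $\lambda$ is the regularizer and $d_\lambda\le\min\{n,d\}$ is the effective dimension. This dependence on the singular values is the one recently obtained for least squares. On dense data the bound is never worse than that of accelerated variance reduction, up to logarithms, and it is polynomially better when the singular values decay. The algorithm compresses both the rows and the columns of the data. Its momentum forces the Hessian to change in only $\tilde O(n)$ rows over the whole run.

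## 1 Introduction

A large part of supervised learning reduces to the problem
$$\min_{x\in\mathbb R^d}F(x)=\sum_{i=1}^n\ell_i(a_i^Tx)+\frac\lambda2\|x\|^2, \tag{1}$$
where $a_i^T$ is the $i$-th row of $A\in\mathbb R^{n\times d}$ and each $\ell_i$ is convex and smooth. Ridge regression, ridge logistic regression and smoothed support vector machines have this form. A factor $1/n$ in front of the sum can be moved into $\lambda$.

On dense data, Nesterov's method [19] solves (1) in time $\tilde O(nd(1+\|A\|/\sqrt\lambda))$. Accelerated stochastic methods [2, 3, 22] need $\tilde O(nd+d\sum_i\|a_i\|/\sqrt\lambda)$. For rows of equal length this is $\tilde O(nd+d\sqrt n\|A\|_F/\sqrt\lambda)$.

Stochastic second-order methods try to do better by using a cheap approximation of the Hessian [12, 20]. Ye and Zhang [25] considered the difficult case $n\approx d$. They added momentum to a regularized Hessian built from a few rows, and they sketched its columns to solve the resulting systems. Their analysis controls the expected gradient for quadratics, and covers other objectives near the optimum. Their experiments, however, start logistic regression at the origin and show large gains on ill-conditioned data.

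For quadratics such gains have since been proved. Agarwal et al. [1] replaced $\sqrt n$ by $\sqrt d$ above. Building on [10], Dereziński and Sidford [11] sketched rows and columns recursively. Their running time depends only on the $p$-th power mean of the singular values, for any $p>1/2$.

Much less is known for other losses. The extension in [1] assumes $1/M\le\ell_i''\le M$ and pays a polynomial in $M$. This excludes the logistic loss, and broader losses are left there as future work. Globally convergent Newton schemes for logistic-type losses [6, 18] solve a number of linear systems that grows with the norm of the solution. Interior point methods, given barriers for the losses, take at least matrix multiplication time when $n\approx d$ [15], or $\tilde O(nd+d^6\sqrt n)$ for tall data [17]. Recent bounds for lazy Hessians [28] count oracle calls rather than arithmetic operations.

We therefore ask whether the running time that two-sided sketching gives for least squares can be attained for every smooth convex loss, without a good starting point. We show that it can. Our contributions are the following.

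- We solve (1) in the time stated in the abstract (Theorem 12). Only values and first derivatives of the losses are used, $\tilde O(n)$ times in total. The case $p=2$ gives the dense running time of [1] for (1) with no lower bound on the curvature. As $p\downarrow1/2$, the last term approaches $(\sum_i\sqrt{\sigma_i})^2/\sqrt\lambda$, which contains neither $n$ nor $d$.
- We introduce an accelerated iteration with friction on all dyadic time scales. Its Bregman variation, on each scale, is bounded by the initial gap up to logarithms (Theorem 7). This property takes the place of a constant Hessian.
- For $n=d$, singular values $\sigma_i=i^{-b}$ with $b<2$, and $\lambda\ge\sigma_d^2$, we solve ridge logistic regression in time $\tilde O(d^2)$. For $b>1$ and $\lambda=\sigma_d^2$, an average iteration costs less than reading one data point.

Several ingredients come from earlier work. Lazy weights, dyadic tests, and sampling by leverage plus squared movement are used in robust interior point methods [4, 16]. Incremental Newton methods keep one quadratic model per sample [21]. Our change of variables is a hierarchical basis [26], and updating blocks at rates set by their smoothness follows [3]. Momentum with long memory appears in [24]. Testing a gradient sequence against its time shifts goes back to Zames and Falb [27].

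## 2 Notation and Preliminaries

### 2.1 Notation

Let $\sigma_i$ be the singular values of $A$, and put
$$\|A\|_p=\Big(\sum_i\sigma_i^p\Big)^{1/p},\qquad d_\alpha=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\alpha},\qquad \kappa=1+\frac{\|A\|_F^2}{\lambda}.$$
The spectral norm is $\|A\|$. The Bregman divergence is $D_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. Real arithmetic, elementary functions and random variates have unit cost.

We assume that $A$ has no zero row or column. We also assume $\|A\|_F^2>\lambda$, since otherwise gradient descent takes time $\tilde O(\mathrm{nnz}(A))$. Define
$$J=\lceil\log_4(\|A\|_F^2/\lambda)\rceil,\qquad \alpha_j=4^{J-j}\lambda\quad(0\le j\le J),$$
so that $\|A\|_F^2\le\alpha_0\le4\|A\|_F^2$.

Let $\epsilon,\varrho\in(0,1/2)$ be the accuracy and the failure probability, and let $\Lambda=C_0\log(nd\kappa/(\epsilon\varrho))$. The symbol $\tilde O$ hides powers of $\Lambda$. "With high probability" means with probability $1-e^{-c\Lambda}$ for any desired constant $c$.

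We write $a\lesssim b$ if $a\le\Lambda^cb$ for an absolute constant $c$. The parameter $\delta$ is the largest power of two below $\Lambda^{-c_0}$. The exponents hidden in $\lesssim$ never depend on $c_0$ or $C_0$. We choose $c_0$ large compared with those exponents, and then choose $C_0$ large. The letter $C$ denotes absolute constants.

### 2.2 Assumptions

**Assumption 1.** Each $\ell_i$ is convex, $\ell_i'$ is 1-Lipschitz, and both can be evaluated in unit time.

**Assumption 2.** The exponent $p\in(1/2,2]$ is fixed, and bounds $r\ge\max\{1,d_\lambda\}$ and $\Gamma\ge\|A\|_p$ are given.

We may take $r\le\min\{n,d\}$. The need to know $r$ and $\Gamma$ is removed after Theorem 12. The next lemma replaces each loss by one whose curvature varies slowly. It is proved in Appendix A.

**Lemma 1.** *Let $\ell$ satisfy Assumption 1, and let $s_0\in\mathbb R$, $\eta>0$, $\gamma\in(0,1]$. There is a smooth $\phi$ with $0<\phi''\le2$ and the following properties, where $\rho(s)=\sqrt{\eta/\phi''(s)}$.*

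*(a) $0\le\phi(s)-\ell(s)-\frac\gamma2(s-s_0)^2\le\frac\eta2\log(1+1/\gamma)$.*

*(b) $\rho$ is 1-Lipschitz, and $D_\phi(s',s)\ge\frac\eta4\min\{x^2,|x|\}$ for $x=(s'-s)/\rho(s)$.*

*(c) For $\nu\in(0,1/2)$, one can compute $\phi'(s)$ within $\nu\eta/\rho(s)$, and $\phi''(s)$ within a factor $1\pm\nu$, in time $\mathrm{poly}(1/\nu,\log(2/\gamma))$.*

### 2.3 Dynamic Row Norm Squares Sampling

We need to sample rows of a changing matrix without reading it. The following data structure is analyzed in Appendix A.

**Lemma 2.** *A matrix $B\in\mathbb R^{n\times k}$ with rows $b_i^T$ can be preprocessed in time $\tilde O(nk)$ to support the following operations.*

*(a) Replace a row, in time $\tilde O(k)$.*

*(b) Given a matrix $U$ with $\tilde O(1)$ columns, supported on its first $k'$ rows, select each $i$ independently with probability $q_i=\min\{1,\|U^Tb_i\|^2\}$.*

*The structure stores a linear sketch $GB$ with $\tilde O(1)$ rows. Once $GBU$ is known, (b) takes expected time $\tilde O(1+k'\sum_iq_i)$, and it reads $U$ with probability $O(\sum_iq_i)$. These guarantees hold with high probability over any adaptive sequence of $e^{O(\Lambda)}$ operations.*

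### 2.4 Randomized Sketching Matrices

We use two known results.

**Lemma 3** ([8], with the sparse embeddings of [7]). *Let $\alpha\ge0$, $\varepsilon\in(0,1/2)$ and $k\ge\max\{1,\mathrm{tr}\,B^TB(B^TB+\alpha I)^+\}$. There is an oblivious random matrix $S$, with $\tilde O(k/\varepsilon^2)$ rows and $\tilde O(1/\varepsilon)$ nonzero entries per column, such that with high probability*
$$-\varepsilon(B^TB+\alpha I)\preceq B^TS^TSB-B^TB\preceq\varepsilon(B^TB+\alpha I).$$

**Theorem 4** ([11, Theorem 29], with no singular values removed). *Fix $p>1/2$, and let $H$ have $k$ linearly independent columns. Given $c$, one can find with high probability an $x$ with $\|H(x-H^+c)\|\le\varepsilon\|HH^+c\|$ in time*
$$\mathrm{nnz}(H)+k^2\Big(\frac1k\sum_i\frac{\sigma_i(H)^p}{\sigma_k(H)^p}\Big)^{1/p},$$
*up to factors polylogarithmic in the dimensions, the condition number and $1/\varepsilon$.*

We apply Theorem 4 only to $H=[B;\sqrt\alpha I]$ with $\varepsilon=e^{-O(\Lambda)}$. The residual then certifies the answer, so repetition reduces the failure probability. The time is
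$$\tilde O\big(\mathrm{nnz}(B)+k^2+k^{2-1/p}\|B\|_p/\sqrt\alpha\big). \tag{2}$$

## 3 Acceleration on Many Time Scales

Let $\Phi$ be a smooth convex function of $y=(y^0,\dots,y^J)$, with minimizer $y^*$ and minimum $\Phi^*$. Assume that its strong convexity constant is $\gtrsim\lambda$, and that its smoothness constant in block $j$ is $\lesssim\alpha_j$. Then
$$\lambda\|a-b\|^2\lesssim D_\Phi(a,b),\qquad \|\nabla_j\Phi(a)-\nabla_j\Phi(b)\|^2\lesssim\alpha_jD_\Phi(a,b). \tag{3}$$
The second inequality follows by taking one block gradient step on the nonnegative function $D_\Phi(\cdot,b)$.

Let $\Phi(y_0)-\Phi^*\le2\Delta$, and set
$$T=2^J\delta^{-4},\qquad M=4^J\lambda\delta^{-2}.$$
Thus $4^j\alpha_j=\delta^2M$ and $\log_2T\le\Lambda$. A *$j$-window* is an integer interval $(a,a+2^j]$ with $2^j\mid a$. For sequences indexed by $t\in\mathbb Z$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ include a sum over $t$, and $(Lv)_t=v_{t-1}$. Define
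$$\mathcal M_j=M\Big(2^{-J}+\sum_{l=j}^J2^{-l}(1-L^{2^l})\Big).$$

The method receives gradient estimates $\hat g^j_t$ that are constant on $j$-windows. For $1\le t\le T$ it sets
$$(\mathcal M_jv^j)_t=-\hat g^j_t,\qquad y^j_t=y^j_{t-1}+2v^j_{t-2^j}-v^j_{t-2^{j+1}}+\varsigma^j_t. \tag{4}$$
The term $\varsigma$ allows for inexact linear solves. We assume $\varsigma_1=0$ and $\|\varsigma\|\le T^{-2}\|v\|$. Outside $[1,T]$, the sequences $v,\hat g,\varsigma$ vanish and $y$ does not move. Note that $y_1=y_0$.

The velocity $v^j$ is constant on $j$-windows, so block $j$ is updated only $T/2^j$ times. The estimate for a window is needed only after that window ends.

### 3.1 Theoretical Analysis

With $\mathcal Fv(\omega)=\sum_tv_te^{-\mathrm i\omega t}$, define the mutually dual norms
$$\|v\|_\pm^2=\frac1{2\pi}\int_{-\pi}^{\pi}\big(M(2^{-J}+|\omega|)\big)^{\pm1}\|\mathcal Fv(\omega)\|^2\,d\omega .$$

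**Lemma 5.** *The following hold for finitely supported sequences.*

*(a) $|\langle\mathcal M_jv,v'\rangle|\lesssim\|v\|_+\|v'\|_+$. If $v$ is constant on $j$-windows, then*
$$\|v\|_+^2\lesssim\langle\mathcal M_jv,v\rangle=M2^{-J}\|v\|^2+\frac M2\sum_{l=j}^J2^{-l}\|v-L^{2^l}v\|^2 .$$

*(b) $\|v-L^kv\|^2\le2k\|v\|_+^2/M$ for $k\ge1$, and $\|v\|_-^2\lesssim(\sum_t\|v_t\|)^2/M$.*

*(c) $\|\mathbf 1_{[1,T]}v\|_+\lesssim\|v\|_+$.*

The next lemma is a discrete form of the Garsia–Rodemich–Rumsey inequality [13].

**Lemma 6.** *If $\mathsf d$ is a pseudometric on an integer interval $I\subseteq[1,T]$, then*
$$\max_{t,t'\in I}\mathsf d(t,t')^2\lesssim\sum_{t<t'\text{ in }I}\frac{\mathsf d(t,t')^2}{(t'-t)^2}.$$

We measure the movement of the iterates at each lag $m\in\{-1,1,2,3,\dots\}$ by
$$V_m=\frac1{|m|}\sum_{t=1}^TD_\Phi(y_{t+m},y_t),\qquad \pi^m_t=\frac{y_{t+m}-y_t}{|m|}.$$
We add one more index $m=*$, with
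$$V_*=\frac1T\sum_{t=1}^TD_\Phi(y^*,y_t),\qquad \pi^*_t=\mathbf 1_{[1,T]}(t)\,\frac{y^*-y_t}{T}.$$
Finally, put
$$X=\Delta+\sup_m\mathbb EV_m,\qquad \mathcal V=\sum_{1\le t<t'\le T}\frac{D_\Phi(y_{t'},y_t)}{(t'-t)^2}.$$
Since $\mathcal V\le\sum_{m=1}^TV_m/m$, we have $\mathbb E\mathcal V\lesssim X$.

We require the gradient errors to be small relative to this movement. Namely, $\hat g_t=\nabla\Phi(y_t)+Y_t+Z_t$ on $[1,T]$, where $Y$ and $Z$ are supported on $[1,T]$ and, for all $m$ and $j$,
$$\mathbb E|\langle Y,\pi^m\rangle|\lesssim\delta X,\qquad \mathbb E\|Z\|_-^2\lesssim\delta^2X,\qquad \mathbb E\|\hat g^j-L^{2^j}\hat g^j\|^2\lesssim2^j\alpha_jX. \tag{5}$$

**Theorem 7.** *Suppose that the estimates in (4) have finite second moments and satisfy (5). Then*
$$X\lesssim\Delta\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\mathbb E\,[\Phi(y_t)-\Phi^*]\lesssim\delta\Delta .$$

These three results are proved in Appendices B and C. The second conclusion of Theorem 7 is the accelerated rate. The first is what makes the implementation cheap: the total movement does not grow with the number of iterations, apart from logarithms.

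## 4 Accelerated Doubly Sub-sampled Newton

We first use column sketches to give (1) the block structure of Section 3, in such a way that the frequently updated blocks are small. We then estimate the gradients by sub-sampled Hessians.

### 4.1 Sketching the Columns

Put $K=AA^T$, $\varepsilon_0=1/(16J)$, and
$$r_j=\min\big\{r,\lceil(\Gamma/\sqrt{\alpha_j})^p\rceil\big\},\qquad \mathcal C_j=r^{2-1/p}\,\Gamma/\sqrt{\alpha_j}.$$
Since $p\le2$, we have $d_{\alpha_j}\le r_j$ and $r_j\le r_{j+1}\le4r_j$. Since $\Gamma/\sqrt{\alpha_j}\ge1/2$, we also have $r_j\alpha_j^{p/2}\le5\Gamma^p$. Hence $r_j^2=O(\mathcal C_j)$.

Lemma 3, applied to $A^T$, gives matrices $A_j=AS_j^T$ with $k_j=\tilde O(r_j)$ columns. With high probability $K_j=A_jA_j^T$ satisfies
$$-\varepsilon_0(K+\alpha_jI)\preceq K_j-K\preceq\varepsilon_0(K+\alpha_jI). \tag{6}$$
Let $\bar A=[A_0,\dots,A_J]$, with rows $\bar a_i^T$. By (6), $\|A_j\|^2\le2\alpha_0$ and $\|A_j\|_p^p\le2(\Gamma^p+k_j\alpha_j^{p/2})$. The function $\mathrm{tr}(\cdot)^{p/2}$ is subadditive on positive semidefinite matrices, so
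$$\|\bar A\|^2\le2(J+1)\alpha_0,\qquad\|\bar A\|_p=\tilde O(\Gamma). \tag{7}$$

Set $\beta_J=\lambda$ and $\beta_j=8\alpha_j$ for $j<J$. For an offset $o\in\mathbb R^n$, consider
$$\Psi_0(z)=\sum_i\ell_i(o_i+\bar a_i^Tz)+\frac12\sum_j\beta_j\|z^j\|^2. \tag{8}$$

**Lemma 8.** *To find $x$ with $F(x)-F^*\le\epsilon(F(0)-F^*)$, it suffices to reduce the gap by a factor $e^{O(\Lambda)}$ in each of $O(\Lambda)$ problems (8). The additional time is $\tilde O(\mathrm{nnz}(A)+nr)$.*

*Proof.* Write $\ell(s)=\sum_i\ell_i(s_i)$, $\tilde K=\sum_jK_j/\beta_j$ and $\|u\|_\circ^2=u^T(I+K/\lambda)u$. By (6), $\tilde K-K/\lambda$ lies between $\pm\frac14(I+K/\lambda)$. The solution of (1) satisfies $u^*=\nabla\ell(s^*)$, where $s^*=Ax^*=-Ku^*/\lambda$.

Given $u$, take $o=(\tilde K-K/\lambda)u$. At the minimizer of (8), the vectors $s^+=o+\bar Az$ and $u^+=\nabla\ell(s^+)$ satisfy $s^+=o-\tilde Ku^+$. Thus
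$$s^+-s^*=-\tfrac1\lambda K(u^+-u^*)-(\tilde K-\tfrac1\lambda K)(u^+-u).$$
Co-coercivity gives $\|u^+-u^*\|^2\le\langle u^+-u^*,s^+-s^*\rangle$. It follows that $\|u^+-u^*\|_\circ\le\frac14\|u^+-u\|_\circ$, and so
$$\|u^+-u^*\|_\circ\le\tfrac13\|u-u^*\|_\circ .$$

Let $\Delta_0=F(0)-F^*$. It is determined within a factor $\kappa$ by $\|\nabla F(0)\|$. Start from $u=\nabla\ell(0)$, for which $\|u-u^*\|_\circ^2\le2\kappa\Delta_0$. Solving (8) to gap $\epsilon\Delta_0/(8\kappa^2)$ gives $u^+$ within $\frac12\sqrt{\epsilon\Delta_0/\kappa}$ in the norm $\|\cdot\|_\circ$. After $O(\Lambda)$ rounds, $\|u-u^*\|_\circ^2\le\epsilon\Delta_0/\kappa$. Then $x=-A^Tu/\lambda$ has gap at most $\frac\kappa2\|u-u^*\|_\circ^2\le\epsilon\Delta_0$.

Start each problem (8) at $z^j=-A_j^Tu/\beta_j$. There $\nabla\Psi_0=\bar A^T(\nabla\ell(-Ku/\lambda)-u)$, which has norm at most $\kappa\|\bar A\|\|u-u^*\|$. So the computable bound $\|\nabla\Psi_0\|^2/(2\lambda)$ on the initial gap is at most $e^{O(\Lambda)}\Delta_0$. ∎

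Each block $A_j$ still contains the large singular values of $A$. A change of variables removes them. Let $R_j$ be given by Lemma 3 for the matrix $[A_j,A_{j+1}]$, with $\alpha=0$ and $\varepsilon=\varepsilon_0$. For $j<J$ define linear maps
$$Q_jy=\arg\min_x\ \|R_j(A_{j+1}y-A_jx)\|^2+\alpha_j\|x\|^2 .$$
Define $N$ by $(Ny)^j=y^j-Q_jy^{j+1}$ and $(Ny)^J=y^J$. The column blocks of $E=\bar AN$ are $E_0=A_0$ and $E_{j+1}=A_{j+1}-A_jQ_j$.

**Lemma 9.** *We have $\|N\|,\|N^{-1}\|\lesssim1$ and $\|E_j\|^2\le8\alpha_j$. After preprocessing in time $\tilde O(nr)$, the maps $Q_j$ and $Q_j^T$ can be applied in time $\tilde O(\mathcal C_j)$, with error at most $T^{-10}$ times the norm of the input.*

*Proof.* Let $c=(1+\varepsilon_0)/(1-\varepsilon_0)\le1+1/J$. By (6), $K_{j+1}\preceq c(K_j+\alpha_jI)$. Comparing with the unsketched regression problem gives
$$\|E_{j+1}y\|^2+\alpha_j\|Q_jy\|^2\le c\,\alpha_j\,y^TA_{j+1}^T(K_j+\alpha_jI)^{-1}A_{j+1}y\le c^2\alpha_j\|y\|^2 .$$
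Since $c^2\le2$, this bounds $E_{j+1}$. It also shows that every product of consecutive $Q_j$ has norm at most $e$, which bounds $N$ and $N^{-1}$. The matrices $R_jA_j$ and $R_jA_{j+1}$ have size $\tilde O(r_j)\times\tilde O(r_j)$, so the time follows from (2) and (7). ∎

### 4.2 Lazy Quadratic Models

We now describe one *stage*. It starts from a point $z_0$ whose gap in (8) is at most a known $\Delta$, and aims at gap $\Delta/2$. Absorb the offsets into the losses. Apply Lemma 1 to each $\ell_i$ with
$$s_0=\bar a_i^Tz_0,\qquad\gamma=\frac{\lambda}{400(J+1)\alpha_0},\qquad\eta=\frac{\Delta}{100\,n\log(1+1/\gamma)} .$$
Let $\Psi$ be (8) with the resulting functions $\phi_i$ in place of the $\ell_i$. Lemma 1(a), (7) and strong convexity give
$$\Psi_0\le\Psi,\qquad\min\Psi\le\min\Psi_0+\Delta/100,\qquad\Psi(z_0)-\min\Psi\le2\Delta. \tag{9}$$

By Lemma 9, $\Phi(y)=\Psi(Ny)$ satisfies the assumptions of Section 3. We run (4), but store only $z_t=Ny_t$. Whenever the slope of block $j+1$ in (4) changes, we multiply it by $Q_j$ and store the result. The errors in these products define $\varsigma$, which meets the required bound by Lemma 9. Block $j$ of $z_t$ is exactly affine in $t$ between consecutive multiples of $2^j$, and it is recorded only at those times. Write $s_t=\bar Az_t$.

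Each row keeps a reference point $\bar s_i$ and an affine model $c_i+w_is$ of $\phi_i'$. The model is the tangent at $\bar s_i$, computed by Lemma 1(c) with $\nu=\delta^2$. Initially $\bar s=s_0$. To *reset* row $i$ at time $t$ means to put $\bar s_i=s_{t,i}$ and recompute its model.

Let $\theta=\delta/(4\Lambda)$. At time $t$ we reset row $i$ if
$$w_i(s_{t,i}-s_{t-2^j,i})^2\ge\theta^2\eta\quad\text{for some }j\ge0\text{ with }2^j\mid t. \tag{10}$$
All these tests use the weights from time $t-1$. The time since the last reset of a row splits into at most $2\Lambda$ dyadic windows, none of which triggered (10). So, after the resets at time $t$,
$$|s_{t,i}-\bar s_i|\le\delta\rho_i(\bar s_i). \tag{11}$$

With $W=\mathrm{diag}(w_i)$, the model gradient of the loss term is $\bar A^Tc+\bar A^TW\bar Az_t$. We maintain $\bar A^Tc$ exactly. It remains to estimate the Hessian product.

### 4.3 Sampling the Rows

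Put $P_0(t)=z_t$ and $P_{J+1}=0$. For $1\le j\le J$, let $P_j$ interpolate linearly between the extrapolated values
$$P_j(a)=2z_{a-2^j}-z_{a-2^{j+1}},\qquad a\in2^j\mathbb Z.$$
With the hat functions $\chi_{j,a}(t)=(1-|t-a|/2^j)_+$, we have
$$P_j(t)=\sum_{l=j}^J\ \sum_{a\in2^l\mathbb Z}\chi_{l,a}(t)\,h_{l,a},\qquad h_{l,a}=P_l(a)-P_{l+1}(a). \tag{12}$$
We call $h_{j,a}$ an *atom of level $j$*. It is created at time $a-2^j$ if $j\ge1$, and at time $a$ if $j=0$. It depends only on iterates known at that time. Atoms of level $j<J$ created at nonpositive times vanish.

A *detail of level $j$ at time $t$* is either an atom of level $j<J$ created at time $t$, or the vector $z_t-P_j(t)$. A detail is a linear combination of iterates from the interval
$$I_h=[t-5\cdot2^j,\ t].$$
Its coefficients have absolute sum at most 6, and they annihilate affine sequences. Define its *rank* $l\ge j$ as the largest $l\le J$ for which $I_h$ contains a multiple of $2^l$. Blocks above $l$ move affinely on $I_h$, so the detail is supported on blocks $0,\dots,l$.

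For a detail $h$ of rank $l$, we estimate blocks $0,\dots,l$ of $\bar A^TW\bar Ah$ as follows. Rows reset during $I_h$ are called *recent*, and their contribution is computed exactly. Let $W_h$ be $W$ with the recent rows set to zero, and put
$$B=W_h^{1/2}[A_0,\dots,A_l],\qquad\Pi=B(B^TB+\alpha_lI)^{-1}B^T .$$
Lemma 11 below supplies numbers $\tau_i$ with $\Pi_{ii}\le\tau_i\le12\Pi_{ii}$. We draw a set $\mathcal S$ by independent sampling, and estimate $B^TBh$ by
$$\sum_{i\in\mathcal S}\frac{b_ib_i^Th}{q_i},\qquad q_i=\min\Big\{1,\ \delta^{-3}\Big(\tau_i+\frac{(b_i^Th)^2}{\eta}\Big)\Big\}. \tag{13}$$

The product for an atom is estimated when the atom is created. Products for atoms of level $J$ are computed exactly. Each product is kept until its hat function expires. If $w_i$ later changes to $w_i'$, we add $(w_i'-w_i)\bar a_i\bar a_i^Th$ on the stored blocks. The error of a stored product is therefore constant during its life.

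For each $j$-window we draw a uniform time $t$ in that window, and run a *probe* at time $t$. The probe estimates blocks $0,\dots,j$ of the model gradient of $\Psi$ by adding:

- $\bar A^Tc$ and the gradient of the regularizer;
- the stored products of the atoms of level at least $j$, weighted as in (12);
- a fresh estimate for the detail $z_t-P_j(t)$.

Call the result $G$. The probe returns $(N^TG)^j=G^j-Q_{j-1}^TG^{j-1}$, where the second term is absent for $j=0$.

> **Algorithm 1. One stage of Accelerated Doubly Sub-sampled Newton.**
>
> 1. Given $z_0$ and $\Delta$, build the row models and the products for $h_{J,0}$ and $h_{J,2^J}$.
> 2. For $t=1,\dots,T$:
>    - Move to $z_t$ according to (4).
>    - Reset the rows that satisfy (10), and update the stored products.
>    - Create the atoms due at time $t$, and run the probes due at time $t$.
>    - For each $j$-window ending at $t$, let $\hat g^j$ on that window be the result of its probe. Compute $v^j$ and the next slope.
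> 3. Return $z_t$ for a uniformly random $t\in[1,T]$.

In the analysis we assume that the fixed sketches $S_j,R_j$ succeed. We also consider an *ideal run*. In it, any failed call to the subroutines of Lemma 2, Theorem 4 or Lemma 11 is replaced by an exact computation at no charge. The actual and ideal runs agree with high probability.

**Theorem 10.** *In the ideal run, the estimates of Algorithm 1 have finite second moments and satisfy (5).*

*Proof.* **Step 1: movement of the rows.** Define the pseudometric
$$\mathsf d_i(t,t')=\min\Big\{1,\Big|\int_{s_{t,i}}^{s_{t',i}}\frac{ds}{\rho_i(s)}\Big|\Big\},$$
and let $\mathrm{osc}_i(I)$ be its diameter on $I$. Since $\rho_i$ is 1-Lipschitz, $\mathsf d_i(t,t')$ is within a factor 2 of $\min\{1,|s_{t',i}-s_{t,i}|/\rho_i(s_{t,i})\}$. Lemma 1(b) then gives $\eta\sum_i\mathsf d_i(t,t')^2\le16D_\Phi(y_{t'},y_t)$.

Apply Lemma 6 to each row. For any family of intervals that covers each time $\lesssim1$ times,
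$$\eta\sum_I\sum_i\mathrm{osc}_i(I)^2\lesssim\mathcal V. \tag{14}$$
Nonpositive times add nothing, because $y_t=y_1$ there.

By (11) at time $t-1$,
$$\min\Big\{1,\frac{w_i(s_{t,i}-s_{t-2^j,i})^2}{\theta^2\eta}\Big\}\le C\theta^{-2}\,\mathrm{osc}_i([t-2^j,t])^2 .$$
Let $\mathcal R$ be the sum of the left side over all rows and all tests (10). It bounds the number of resets. Similarly, (11) gives $(b_i^Th)^2\le C\eta\,\mathrm{osc}_i(I_h)^2$ for every detail. Hence (14) implies
$$\eta\mathcal R\lesssim\delta^{-2}\mathcal V,\qquad\sum_{\text{details }h}\|Bh\|^2\lesssim\mathcal V. \tag{15}$$

**Step 2: error of the lazy models.** Put $e_{t,i}=c_i+w_is_{t,i}-\phi_i'(s_{t,i})$. Fix a row and a maximal period during which its model is unchanged, and write $\rho=\rho_i(\bar s_i)$. On $|s-\bar s_i|\le2\delta\rho$, the function $e(s)=c_i+w_is-\phi_i'(s)$ satisfies
$$|e|\le C\delta^2\eta/\rho,\qquad|e'|\le C\delta\eta/\rho^2. \tag{16}$$

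Multiply $e$ by a piecewise linear cutoff that equals 1 within distance $\delta\rho$ of $\bar s_i$, and 0 beyond distance $2\delta\rho$. Let $\psi$ be the integral of this product from $\bar s_i$. Then $|\psi|\le C\delta^3\eta$, and $\psi'$ satisfies both bounds of (16) on the whole line. By (11) and Lemma 1(b), for $t$ in the period and every $s'$,
$$\big|e_{t,i}(s'-s_{t,i})-\psi(s')+\psi(s_{t,i})\big|\le C\delta\,D_{\phi_i}(s',s_{t,i}).$$

Take $s'=s_{t+m,i}$ and sum over the period. The values of $\psi$ telescope, leaving at most $2|m|$ terms. For $m=*$, take $s'=(Ey^*)_i$, which leaves at most $2T$ terms. There are at most $n+\mathcal R$ periods in all. So, for every $m$,
$$\mathbb E\Big|\sum_{t=1}^T\langle E^Te_t,\pi^m_t\rangle\Big|\le C\delta\,\mathbb EV_m+C\delta^3\eta\,(n+\mathbb E\mathcal R)\lesssim\delta X. \tag{17}$$
Second-order models are essential here. Each reset causes an error of order $\delta^3\eta$, while (15) charges it a movement of order $\delta^2\eta$.

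**Step 3: error of one sub-sampled product.** The error of (13) is $B^T\xi$, where $\xi_i=(\mathbf 1_{i\in\mathcal S}/q_i-1)b_i^Th$. Given the state when the sample is drawn, the $\xi_i$ are independent and centered. Put $\vartheta_h=\xi^T\Pi\xi$. Its conditional mean is at most $\delta^3\|Bh\|^2$, so (15) gives
$$\mathbb E\sum_h\vartheta_h\lesssim\delta^3X. \tag{18}$$

We also have $\|Bh\|^2\le Cn\eta$ and $\|B^T\xi\|^2\lesssim\alpha_0\vartheta_h$. Since $\eta/\rho\le\sqrt{2\eta}$, (16) gives $\|e_t\|^2\le Cn\eta$. Finite second moments now follow by induction on $t$, because $\nabla\Psi$ is Lipschitz.

Let $x=(B^TB+\alpha_lI)^{-1}B^T\xi$, padded with zeros. Then $B^T\xi=B^T\Pi\xi+\alpha_lx$ and $\|\Pi\xi\|^2+\alpha_l\|x\|^2=\vartheta_h$. For $j'\le l$, it follows that
$$(N^TB^T\xi)^{j'}=E_{j'}^TW_h^{1/2}\Pi\xi+\alpha_l(N^Tx)^{j'},\qquad\|(N^TB^T\xi)^{j'}\|^2\lesssim\alpha_{j'}\vartheta_h. \tag{19}$$

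An atom of level $j$ affects only the estimates for blocks $j'\le j$. Write its error vector, extended by zero to the other blocks, as
$$E^TW_h^{1/2}\Pi\xi+\zeta_h .$$
Thus $\zeta_h^{j'}=\alpha_l(N^Tx)^{j'}$ for $j'\le j$, and $\zeta_h^{j'}=-E_{j'}^TW_h^{1/2}\Pi\xi$ for $j'>j$. The vector $\zeta_h$ is linear in $\xi$, hence centered, and
$$\|\zeta_h\|^2\lesssim\alpha_j\vartheta_h. \tag{20}$$

We also need a bound on each coordinate of $\Pi\xi$. Use $\sum_i\Pi_{ki}^2\le1$, $|\Pi_{ki}|\le\sqrt{\tau_i}$ and the definition of $q_i$. The sum $\sum_i\Pi_{ki}\xi_i$ has variance at most $\delta^3\eta$, and its terms are bounded by $\delta^3\sqrt\eta/2$. By Bernstein's inequality, its absolute value exceeds $u\delta\sqrt\eta$ with probability at most $2e^{-u/(3\delta)}$, for $u\ge1$. Let $f_h$ be $\Pi\xi$ with its coordinates clipped to $[-\delta\sqrt\eta,\delta\sqrt\eta]$. Then
$$\|f_h\|^2\le\vartheta_h,\qquad\mathbb E\|\Pi\xi-f_h\|^2\le T^{-20}\Delta. \tag{21}$$

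**Step 4: the sequence $Y$.** Write $\chi_h$ for the hat function of an atom. On $[1,T]$, define
$$Y_t=E^Te_t+\sum_h\chi_h(t)\,E^TW_h^{1/2}f_h,$$
where the sum is over atoms of level below $J$. The first term was handled in (17).

Consider an atom of level $j$ created at time $t_0\ge2^j$, and let $t'\in(t_0-2^j,t_0]$. For rows that are not recent, (11) gives $\sqrt{w_i}\le2\sqrt\eta/\rho_i(s_{t',i})$. For any $y$, put $x_i=((Ey)_i-s_{t',i})/\rho_i(s_{t',i})$. The quantity $2\sqrt\eta\,|f_{h,i}x_i|$ is at most $\delta\eta x_i^2+f_{h,i}^2/\delta$, and also at most $2\delta\eta|x_i|$. Use the first bound if $|x_i|\le1$ and the second otherwise. Lemma 1(b) yields
$$|\langle E^TW_h^{1/2}f_h,\ y-y_{t'}\rangle|\le8\delta D_\Phi(y,y_{t'})+\vartheta_h/\delta. \tag{22}$$
This holds however much the curvature changes after time $t_0$.

Let $m\ne*$. Since $\pi_t^m=0$ for $t>T$, summation by parts gives
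$$\sum_{t=1}^T\chi_h(t)\pi_t^m=\sum_t\mu_ty_t,\qquad\mu_t=\frac{\chi_h(t-m)-\chi_h(t)}{|m|}.$$
Here $\sum_t\mu_t=0$, $\sum_t|\mu_t|\le2$ and $|\mu_t|\le1/\max\{|m|,2^j\}$. Subtract $y_{t'}$ from each $y_t$, apply (22), and average over $t'$.

Different atoms of level $j$ use disjoint windows for $t'$. The lags $k=t-t'$ lie in $[0,3\cdot2^j]\cup(m+[0,3\cdot2^j])$. Hence level $j$ contributes to $|\langle Y,\pi^m\rangle|$ at most
$$\frac{8\delta}{2^j\max\{|m|,2^j\}}\sum_{k\ne0}|k|V_k+\frac2\delta\sum_h\vartheta_h ,$$
where $k$ ranges over those lags. There are $O(2^j)$ of them, each of size $O(\max\{|m|,2^j\})$. So the expectation is $\lesssim\delta X$, by (18).

For $m=*$, apply (22) to both $y^*$ and $y_t$, and average over $t'$. Level $j$ then contributes at most
$$8\delta V_*+\frac{8\delta}{2^jT}\sum_{k=1}^{3\cdot2^j}kV_k+\frac2\delta\sum_h\vartheta_h ,$$
whose expectation is again $\lesssim\delta X$. This proves the first part of (5).

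**Step 5: the probes.** Ignore for now the error in applying $Q_{j-1}^T$. Let $\tilde g_t^j$ be the mean result of a level-$j$ probe run at time $t$, given the state at that time. Then
$$\tilde g^j_t=\nabla_j\Phi(y_t)+E_j^Te_t+\sum_{h:\ j\le\text{level}<J}\chi_h(t)\,(N^TB_h^T\xi_h)^j .$$
For a $j$-window $I$, let $I^+$ be its union with the preceding $j$-window, intersected with $[1,T]$. We claim that
$$\mathbb E\Big[\max_t\|\tilde g_t^j\|^2+\sum_I\max_{t,t'\in I^+}\|\tilde g^j_t-\tilde g^j_{t'}\|^2\Big]\lesssim\alpha_jX. \tag{23}$$
We check the three terms of $\tilde g^j$ separately.

- For the true gradient, use (3), Lemma 6 and $\|\nabla_j\Phi(y_1)\|^2\lesssim\alpha_j\Delta$.
- By (16), $e_{t,i}$ varies over $I^+$ by at most $C\sqrt\eta\,\mathrm{osc}_i(I^+)$ if the row is not reset there, and by at most $C\delta^2\sqrt\eta$ otherwise. Now use (14), (15), Lemma 9 and $\|e_t\|^2\le Cn\eta$.
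- Each $I^+$ meets $O(J)$ hat functions of level at least $j$. The squared oscillations of one such hat over all $I^+$ sum to $O(1)$. Now use (18) and (19).

Let $\bar g_I$ be the average of $\tilde g^j_t$ over $I$, and let $\hat g_I$ be the result of the probe. By (18), (19) and (23),
$$\mathbb E\sum_I\|\hat g_I-\bar g_I\|^2\lesssim\alpha_jX. \tag{24}$$
Inequalities (23) and (24) give the third part of (5), including the jumps at the two ends of $[1,T]$.

**Step 6: the sequence $Z$.** The remainder $Z=\hat g-\nabla\Phi(y)-Y$ on $[1,T]$ has three parts.

The first part is the sum of the sequences $\chi_h\zeta_h$ and $\mathbf 1_I(\hat g_I-\bar g_I)$. Reveal the randomness of an atom when it is created. Reveal the randomness of a probe, including its time, at the end of its window. This order is legitimate because the probe affects nothing before then. The vectors $\zeta_h$ and $\hat g_I-\bar g_I$ are then martingale differences, and their time profiles are deterministic. By orthogonality, Lemma 5(b), (18), (20) and (24), the expected squared norm $\|\cdot\|_-^2$ of this part is
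$$\lesssim\sum_j4^j\alpha_jX/M\lesssim\delta^2X .$$

The second part is $\bar g_I-\tilde g_t^j$ in block $j$. It sums to zero on each $j$-window. For any sequence $\pi$ with window averages $\bar\pi_I$, Lemma 5(b) gives
$$\sum_I\sum_{t\in I}\|\pi_t-\bar\pi_I\|^2\le2^{-j}\sum_{k<2^j}\|\pi-L^k\pi\|^2\le2^j\|\pi\|_+^2/M .$$
By duality and (23), block $j$ contributes $\lesssim4^j\alpha_jX/M=\delta^2X$.

The third part consists of the clipping remainders in (21) and the errors in applying $Q_{j-1}^T$. The vector $G$ of a probe satisfies $\mathbb E\|G\|^2\lesssim\alpha_0X$, by (3), Lemma 6 and Step 3. So at each time this part has second moment $\lesssim T^{-20}\alpha_0X$. It is negligible in both the second and the third parts of (5). ∎

### 4.4 Fast Sub-problem Solver

The probabilities in (13) are obtained by solving systems in a regularized Hessian that has been compressed on both sides. We use random projections [23] and repeated halving of the regularizer [14].

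**Lemma 11.** *Let $B$ belong to a detail of rank $l$, and suppose that it is held in the structure of Lemma 2. In expected time $\tilde O(\mathcal C_l)$ we can find $U$ with $\tilde O(1)$ columns such that, with high probability, $\tau_i=\|U^Tb_i\|^2$ satisfies $\Pi_{ii}\le\tau_i\le12\Pi_{ii}$ for all $i$.*

*Proof.* Let $k=\tilde O(r_l)$ be the number of columns of $B$, and put $\tau_i(\alpha)=b_i^T(B^TB+\alpha I)^{-1}b_i$. Suppose we have $\tilde B$ with $\tilde O(k)$ rows such that $\tilde B^T\tilde B+\alpha I$ is within a spectral factor 2 of $B^TB+\alpha I$. For $\alpha\ge\|B\|^2$, the empty matrix will do.

Let $H=[\tilde B;\sqrt\alpha I]$. Let $G$ have $q=O(\Lambda)$ columns of independent $N(0,1/q)$ entries, and compute $U\approx2H^+G$ by Theorem 4. With an exact solve, Gaussian concentration gives $\|U^Tb_i\|^2\in[\frac32\tau_i(\alpha),10\tau_i(\alpha)]$. The solver error changes $\|U^Tb_i\|$ by at most $e^{-\Lambda}\sqrt{\tau_i(\alpha)}$. Hence $\|U^Tb_i\|^2\in[\tau_i(\alpha),12\tau_i(\alpha)]$.

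Now sample rows with probabilities $\min\{1,C\Lambda\|U^Tb_i\|^2\}$, and rescale them. Since $\tau_i(\alpha/2)\le2\tau_i(\alpha)$ and $\sum_i\tau_i(\alpha)\le k$, leverage score sampling [9, Lemma 4] gives a valid $\tilde B$ for $\alpha/2$.

After $O(\Lambda)$ rounds we reach $\alpha_l$. In each round $\|\tilde B\|_p^p\le2(\|B\|_p^p+k\alpha^{p/2})$. So (2) and (7) bound the time by $\tilde O(\mathcal C_l)$. ∎

We can now prove the main result.

**Theorem 12.** *Under Assumptions 1 and 2, there is a randomized algorithm that, with probability at least $1-\varrho$, returns $x$ with*
$$F(x)-F^*\le\epsilon\,(F(0)-F^*).$$
*It evaluates the losses and their derivatives $\tilde O(n)$ times, and runs in time*
$$\tilde O\Big(\mathrm{nnz}(A)+nr+r^{2-1/p}\,\Gamma/\sqrt\lambda\Big). \tag{25}$$

*Proof.* The fixed sketches cost $\tilde O(\mathrm{nnz}(A)+nr)$. Consider an ideal run of Algorithm 1, with $W^{1/2}\bar A$ held in the structure of Lemma 2. Theorems 7 and 10 give $X\lesssim\Delta$. By (15),
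$$\mathbb E\mathcal R=\tilde O(n),\qquad\mathbb E\sum_h\|Bh\|^2/\eta=\tilde O(n). \tag{26}$$
Note also that, for every $l$,
$$(T/2^l)\,\mathcal C_l=\tilde O\big(r^{2-1/p}\Gamma/\sqrt\lambda\big). \tag{27}$$
We bound the expected cost of each task.

*Tests.* To carry out (10), query the sampler with $U=(z_t-z_{t-2^j})/(\theta\sqrt\eta)$ and check the returned rows. Every row that satisfies (10) is returned. For $j\le J$, each block $l\ge j$ of $U$ is a known multiple of the current slope of $z^l$. We maintain the product of the stored sketch with each of these slopes. This costs $\tilde O(r_l)$ when a slope changes, and $\tilde O(r)$ per reset. The product of the sketch with $U$ then costs $\tilde O(r_j)$. We form all of $U$ only if the sampler reads it. The remaining work is $\tilde O(r\,\mathbb E\mathcal R)$ in total. There are only $\tilde O(1)$ tests with $j>J$.

*Resets.* A reset costs $\tilde O(r)$, including the updates of the $O(J)$ stored products. It makes the row recent for $O(J)$ details. For each of those we remove the row from the sampler, treat it exactly, and restore it, again at cost $\tilde O(r)$. By (26), the total is $\tilde O(nr)$.

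*Details.* At each level $j\le l$, only $O(1)$ of the intervals $I_h$ contain a given multiple of $2^l$. So there are $O(JT/2^l)$ details of rank $l$. Apart from its recent rows, each costs
$$\tilde O\big(\mathcal C_l+r_l^2+r_l\|Bh\|^2/\eta\big),$$
by Lemmas 2 and 11. The total is within (25), by (26) and (27). The $\tilde O(1)$ atoms of level $J$ cost $\tilde O(nr)$ each.

*Block updates.* Each $j$-window needs $\tilde O(r_j)$ further arithmetic operations, and at most two products with $Q_{j-1}$ or its transpose. Lemma 9 and (27) bound the total.

Losses are evaluated only at initialization and at resets. Stop a run if its time or its number of evaluations exceeds 20 times the bound on its expectation. By Theorem 7, the expected gap of the output in $\Psi$ is at most $\Delta/40$. By Markov's inequality and (9), an actual run reaches gap $\Delta/2$ in $\Psi_0$ with probability at least $1/2$.

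Repeat the run $O(\Lambda)$ times and keep the point with the least value of $\Psi_0$. Then halve $\Delta$ and continue. Lemma 8 and a union bound complete the proof. ∎

The bounds $r$ and $\Gamma$ need not be known. Try powers of two for $r$ and $\Gamma/\|A\|_F$, in increasing order of (25), with accuracy $\epsilon/\kappa^2$. Accept an output when $\|\nabla F(x)\|^2\le\epsilon\|\nabla F(0)\|^2/\kappa$. Smoothness and strong convexity show that an accepted point has relative gap at most $\epsilon$, and that a successful run is accepted. Since $d_\lambda\ge1/2$, this gives the bound in the abstract.

## 5 Consequences for Ridge Logistic Regression

This section compares running-time guarantees; we report no experiments. The logistic, squared hinge and Huber losses satisfy Assumption 1 after scaling by a constant.

Taking $p=1$ and using $\|A\|_1\le\sum_i\|a_i\|$ shows that Theorem 12 is never worse than [2, 3, 22] on dense data, up to logarithms. Exponents below 1 matter most in the regime $n\approx d$ studied in [25].

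For example, let $n=d$, let the rows have equal length, and let $\sigma_i=i^{-b}$ with $1/2<b<2$. Take $\lambda=\sigma_d^2$, so that $d_\lambda\ge d/2$. For $1/2<p<1/b$ we have $\|A\|_p=O(d^{1/p-b})$. Up to subpolynomial factors, the guarantees are as follows, where $\omega$ is the matrix multiplication exponent.

| Method | Losses | Time |
|---|---|---|
| Accelerated gradient descent [19] | smooth | $d^{2+b}$ |
| Accelerated stochastic methods [2, 3, 22] | smooth | $d^{3/2+b}$ |
| Interior point method [15] | given by barriers | $d^{\max\{\omega,\,13/6\}}$ or more |
| Recursive preconditioning [11] | quadratic | $d^2$ |
| Theorem 12 | smooth | $d^2$ |

Our method takes $\tilde O(d^b)$ iterations here, at an average cost of $\tilde O(d^{2-b})$. For $b>1$, even one operation on a full $d$-dimensional vector per iteration would exceed this budget.

Nonsmooth losses can be handled by smoothing. For the average hinge loss plus $\frac\lambda2\|x\|^2$, replace each loss by its Moreau envelope with parameter $\epsilon$, and multiply the objective by $n\epsilon$. Theorem 12 then gives additive error $\epsilon$ in time $\tilde O(nd+d^{2-1/p}\|A\|_p/\sqrt{n\lambda\epsilon})$.

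## 6 Conclusion

Momentum and Hessians compressed on both sides give a global speedup for every smooth convex linear model with ridge regularization. The dependence on the spectrum is the Schatten-$p$ dependence, $p>1/2$, previously known for least squares.

The result has limitations. The logarithmic factors are large, and we have not studied finite precision. The term $nd_\lambda$ can exceed $\mathrm{nnz}(A)$ on sparse data. For least squares, [11] can also discard the $k$ largest singular values at cost $k^\omega$, and we have not obtained this for general losses.

## References

[1] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[3] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

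[4] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*, 2020.

[5] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[7] M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.

[8] M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[9] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[10] M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.

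[11] M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.

[12] M. A. Erdogdu, A. Montanari. Convergence rates of sub-sampled Newton methods. *NIPS*, 2015.

[13] A. M. Garsia, E. Rodemich, H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.*, 1970.

[14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

[15] Y. T. Lee, Z. Song, Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.

[16] Y. T. Lee, S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734.

[17] Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003.

[18] U. Marteau-Ferey, F. Bach, A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*, 2019.

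[19] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Doklady*, 1983.

[20] M. Pilanci, M. J. Wainwright. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. *SIAM J. Optim.*, 2017.

[21] A. Rodomanov, D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. *ICML*, 2016.

[22] S. Shalev-Shwartz, T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *ICML*, 2014.

[23] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[24] D. Yarotsky. Corner gradient descent. Preprint, 2025.

[25] H. Ye, Z. Zhang. Nesterov's acceleration for approximate Newton. arXiv:1710.08496.

[26] H. Yserentant. On the multi-level splitting of finite element spaces. *Numer. Math.*, 1986.

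[27] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

[28] X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use the construction behind the entropic barrier [5]. Put $\bar\ell(s)=\ell(s)+\frac\gamma2(s-s_0)^2$, and define
$$h_s(u)=\frac{\bar\ell^*(u)-us+\bar\ell(s)}{\eta},\qquad\phi(s)=\bar\ell(s)+\eta\log\Big(\frac1{\sqrt{2\pi\eta\gamma}}\int e^{-h_s(u)}du\Big).$$
The convex function $h_s$ vanishes at $u_s=\bar\ell'(s)$. It lies between $(u-u_s)^2/(2\eta(1+\gamma))$ and $(u-u_s)^2/(2\eta\gamma)$. Integrating gives (a).

Up to a constant, $\phi(s)=\eta\log\int e^{(us-\bar\ell^*(u))/\eta}du$. Hence $\phi'$, $\eta\phi''$ and $\eta^2\phi'''$ are the mean, variance and third central moment of the density proportional to $e^{-h_s}$. The Brascamp–Lieb inequality gives $\phi''\le1+\gamma$.

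For a log-concave law on the line, the third central moment has absolute value at most twice the variance to the power $3/2$ [5, Lemma 2]. This says that $|\rho'|\le1$. Consequently $\phi''(s+t)\ge\eta/(\rho(s)+|t|)^2$. Integrating twice gives $D_\phi(s',s)\ge\eta(|x|-\log(1+|x|))$, which implies (b).

For (c), note that
$$\eta\,h_s(\bar\ell'(\sigma))=D_{\bar\ell}(s,\sigma).$$
The right side can be evaluated directly. On either side of $s$ it increases with $|\sigma-s|$. It is at least $\frac\gamma2(\sigma-s)^2$, and its slope is at most $2|\sigma-s|$.

Let $\nu'$ be a small constant multiple of $\nu$. By bisection in $\sigma$, find points on both sides of $u_s$ where $h_s$ is within $\nu'/3$ of $\nu',2\nu',\dots$, up to height $C\log(1/\nu')$. Between these points, a step function approximates $e^{-h_s}$ within a factor $e^{\pm2\nu'}$.

Let $b$ be the length of $\{h_s\le1\}$. By convexity, $\{h_s\le t\}$ lies within distance $tb$ of $u_s$ for $t\ge1$. So the total mass is $\Theta(b)$, the variance is $\Theta(b^2)$, and the omitted tails contribute $O(\nu'b^{k+1})$ to $\int|u-u_s|^ke^{-h_s}$ for $k\le2$. The step function therefore gives the mean within $O(\nu'b)$ and the variance within $O(\nu'b^2)$. The standard deviation equals $\eta/\rho(s)$, which proves (c). ∎

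**Proof of Lemma 2.** Build a balanced binary tree on the rows. Let $G$ be a normalized Gaussian matrix with $n$ columns and $\tilde O(1)$ rows. Each node $\mathsf v$ stores $GB_{\mathsf v}$, where $B_{\mathsf v}$ keeps only the rows below $\mathsf v$. This gives the preprocessing and update times.

For a query, put $m_{\mathsf v}=\|B_{\mathsf v}U\|_F^2$ and $\hat m_{\mathsf v}=\|GB_{\mathsf v}U\|_F^2$. One estimate costs $\tilde O(k')$. Suppose that all the estimates have relative error at most $1/(100(1+\log_2n))$.

Starting at the root, expand each node with $\hat m_{\mathsf v}\ge1/2$. The probabilities $q_i$ below such a node sum to at least $1/3$. So at most $3\sum_iq_i$ nodes are expanded at each depth. At an expanded leaf, compute $q_i$ and decide directly.

Every node that is reached but not expanded has $m_{\mathsf v}\le0.6$. From it, launch a Poisson number of descents with mean $3\hat m_{\mathsf v}$. Each descent chooses children in proportion to their estimates. The leaves receive independent Poisson numbers of visits. Their means $\mu_i$ lie in $[2q_i,4q_i]$ and can be computed along the path. Keep a visited leaf with probability $q_i/(1-e^{-\mu_i})$, which is at most 1.

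This gives exactly the required distribution and expected time. The procedure reads $U$ only if it expands the root or launches a descent, which has probability $O(\sum_iq_i)$.

For adaptivity, consider the version that uses the exact values $m_{\mathsf v}$ whenever some estimate is inaccurate. Its answers have the same conditional distribution for every $G$. Hence its sequence of queries is independent of $G$. Gaussian concentration and a union bound show that, with high probability, it never uses the exact values. ∎

## Appendix B. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** The Fourier multiplier of $\mathcal M_j$ has modulus at most $M(2^{-J}+(J+1)|\omega|)$. This gives the upper bound in (a). The identity in (a) follows from $\langle v-L^kv,v\rangle=\frac12\|v-L^kv\|^2$.

If $2^{-J}\le|\omega|\le\pi$, there is $l\le J$ with $1\le2^l|\omega|\le\pi$. For this $l$, we have $2^{-l}(1-\cos2^l\omega)\ge|\omega|/8$. Smaller frequencies are covered by the term $M2^{-J}$. This proves the lower bound for $j=0$.

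If $v$ is constant on $j$-windows, then $2^{-l}\|v-L^{2^l}v\|^2$ is the same for all $l\le j$. Hence $\langle\mathcal M_0v,v\rangle\le(j+1)\langle\mathcal M_jv,v\rangle$, which completes (a).

Part (b) follows from
$$|1-e^{\mathrm ik\omega}|^2\le2k|\omega|,\qquad\int_{-\pi}^\pi\frac{d\omega}{2^{-J}+|\omega|}=O(J).$$
By duality, it also gives $\max_t\|v_t\|^2\lesssim\|v\|_+^2/M$. Truncation to $[1,T]$ increases $\|v-L^kv\|^2$ by at most $2k\max_t\|v_t\|^2$. So (a), with $j=0$, gives (c). ∎

**Proof of Lemma 6.** Let $S$ be the sum on the right side. Given $t\in I$, choose intervals $I=I_0\supset I_1\supset\dots\supset\{t\}$ with $|I_{k+1}|=\lceil|I_k|/2\rceil$. Let $U_k$ be independent and uniform on $I_k$. Then
$$\mathbb E\,\mathsf d(U_k,U_{k+1})^2\le\frac4{|I_k|^2}\sum_{u<u'\text{ in }I_k}\mathsf d(u,u')^2\le4S .$$
The triangle inequality gives $\mathbb E\,\mathsf d(t,U_0)\le2\lceil\log_2|I|\rceil\sqrt S$. Apply this to both $t$ and $t'$. ∎

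## Appendix C. Proof of Theorem 7

Put $\mathcal P=\mathbb E\|v\|_+^2$, $\dot y_t=y_t-y_{t-1}$ and $g_t=\mathbf 1_{[1,T]}(t)\nabla\Phi(y_t)$. Both $\mathcal P$ and $X$ are finite, because the second moments are finite and $V_m=(T/m)V_T$ for $m\ge T$.

The assumption on $\varsigma$ gives $\|\varsigma\|_+\le\delta\|v\|_+$. By Lemma 5(c), $\|\dot y\|_+\lesssim\|v\|_+$. For $m\ne*$, the sequence $\pi^m$ is, up to sign, an average of shifts of $\dot y$. Hence $\|\pi^m\|_+\lesssim\|v\|_+$.

Next consider $\pi^*$. By (3) and Lemma 6, $\lambda\,\mathbb E\max_t\|y_t-y^*\|^2\lesssim X$. Also
$$T^2\|\pi^*-L^k\pi^*\|^2\le k^2\|\dot y\|^2+2k\max_t\|y_t-y^*\|^2,\qquad\|\dot y\|^2\le2^J\|\dot y\|_+^2/M .$$
Lemma 5(a) and the choice of $T$ and $M$ give
$$\mathbb E\|\pi^*\|_+^2\lesssim\frac{(M2^{-J}T+M)X/\lambda+4^J\mathcal P}{T^2}\lesssim\delta^2(X+\mathcal P). \tag{28}$$
Condition (5) and the Cauchy–Schwarz inequality now show that, for every $m$,
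$$\mathbb E|\langle g-\hat g,\pi^m\rangle|\lesssim\delta(X+\mathcal P). \tag{29}$$
Moreover, $\mathcal M_jv^j$ vanishes for $t\le0$, and $\pi^m$ vanishes for $t>T$. So (4) and Lemma 5(a) give
$$|\langle\hat g,\pi^m\rangle|\lesssim\|v\|_+\|\pi^m\|_+. \tag{30}$$

**Energy.** By the definition of the Bregman divergence,
$$V_{-1}+\Phi(y_T)-\Phi(y_0)=\langle g,\dot y\rangle .$$
On $[1,T]$ we have $\dot y^j=v^j-(1-L^{2^j})^2v^j+\varsigma^j$. Therefore
$$\langle\hat g^j,\dot y^j\rangle=-\langle\mathcal M_jv^j,v^j\rangle-\big\langle(1-L^{-2^j})\hat g^j,(1-L^{2^j})v^j\big\rangle-\langle\mathcal M_jv^j,\varsigma^j\rangle .$$
By (5) and Lemma 5(b), the middle term has expected absolute value
$$\lesssim\sqrt{2^j\alpha_jX}\,\sqrt{2^j\mathcal P/M}=\delta\sqrt{X\mathcal P}.$$
The last term contributes $\lesssim\delta\mathcal P$. Sum over $j$, and use Lemma 5(a) and (29) with $\pi^{-1}=-\dot y$. We obtain
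$$\mathbb EV_{-1}+\mathbb E[\Phi(y_T)-\Phi^*]+\mathcal P\lesssim\Delta+\delta(X+\mathcal P). \tag{31}$$

**Variation.** Let $m\ge1$. Since $y_t=y_T$ for $t\ge T$,
$$V_m=\frac1m\sum_{t=1}^T\big(\Phi(y_{t+m})-\Phi(y_t)\big)-\langle g,\pi^m\rangle\le\Phi(y_T)-\Phi^*-\langle g,\pi^m\rangle .$$
By (29), (30) and (31), uniformly in $m$,
$$\mathbb EV_m\lesssim\Delta+\delta(X+\mathcal P). \tag{32}$$

**Convergence.** We have the identity
$$V_*+\frac1T\sum_{t=1}^T\big(\Phi(y_t)-\Phi^*\big)=-\langle g,\pi^*\rangle .$$
By (28), (29) and (30), its expectation is $\lesssim\delta(X+\mathcal P)$.

Together with (31) and (32), this gives $X+\mathcal P\lesssim\Delta+\delta(X+\mathcal P)$. For large $c_0$ the last term can be absorbed, so $X+\mathcal P\lesssim\Delta$. Substituting this into the bound for the last identity shows that the average gap is $\lesssim\delta\Delta$. ∎
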